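# Reverse Rao–Blackwell Bounds for Slate Evaluation: Swap-Stable Policies and Extremal Mallows Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation of a slate recommender can weight a logged reward by the order in which the items were generated, or by the unordered slate alone. When the reward ignores the order, the second choice never has larger variance, but computing it with Forward-DP takes about $2^K$ policy queries for $K$ items. We determine the most that this computation can gain. Suppose that, under each policy, exchanging two consecutive picks changes the probability of a sequence by a factor of at most $e^\eta$. Then no weighting that is unbiased for all slate rewards improves the second moment of trajectory importance sampling by a factor larger than
$$\prod_{k=2}^{K}\frac{1+2\cosh k\eta}{1+2\cosh\eta}.$$
Set-sufficient policies attain this factor for every $K$, $\eta$ and reward. The proof shows that the Mallows distribution majorizes every distribution on permutations that obeys the same swap bound. For fixed-score Plackett–Luce policies on $M$ items with scores in a fixed interval $[1,\kappa]$, the largest log-gain is asymptotic to $(\kappa-1)^2K^3/(12M^2)$ when $K\to\infty$ and $K=o(M)$.

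## 1 Introduction

Recommenders are often compared on logged data before any of them is deployed. Importance sampling (IS) makes the comparison unbiased, and the variance of its weights determines how much data is needed. For an autoregressive recommender, part of that variance comes from the generation order, even if the order has no effect on the reward.

Xie et al. (2026) remove this part by merging prefixes that contain the same items. Their Forward-DP algorithm computes unordered propensities on the resulting subset DAG. They show that deterministic exact computation needs $\Omega(2^K)$ queries, and they express the variance removed through a $\chi^2$-divergence between two distributions on $K!$ orderings. They do not bound this divergence. Their analysis therefore gives the cost of the method but leaves the size of its benefit open.

Our starting point is a local feature of the subset DAG. Two items can be added to a picked set in either order, and the two routes form a square. If each policy gives equal probability to the two routes around every square, ordered and unordered weights coincide. We ask how much ordering variance can accumulate when the routes differ by a bounded factor.

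We answer this question exactly, for every slate size. The worst case is a pair of Mallows distributions that favor opposite orders, and it is the worst case for every convex loss and every sample size. The resulting bound limits the gain of any unbiased reweighting, and an explicit example shows that Forward-DP can attain it. We also quantify what is lost by running Forward-DP on shorter blocks. For fixed-score policies with a bounded score range, we show that a nonvanishing gain first becomes possible at $K\asymp M^{2/3}$.

## 2 Problem setup

**Slate OPE.** Let $2\le K\le M$. A context $x$ is drawn from a finite set. A policy $\mu$ generates a sequence $\sigma=(\sigma_1,\dots,\sigma_K)$ of distinct items of $[M]$, with underlying slate $S$. The propensity $\mu(S\mid x)$ is the sum of $\mu(\sigma\mid x)$ over the orderings of $S$. As in Xie et al. (2026), $\mu$ is *set-sufficient* if its next-item distribution depends on the prefix only through the picked set.

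The reward $R$ is bounded and is conditionally independent of $\sigma$ given $(x,S)$. We observe $N$ independent samples from a logger $\beta$ and estimate the value $V$ of a target $\pi$. We assume that $\beta(S\mid x)>0$ whenever $\pi(S\mid x)>0$. Expectations over logged data are under $\beta$.

**Definition 1 (Swap stability).** A distribution $\nu$ on the orderings of a set is *$\eta$-stable* if $\nu(\sigma')\le e^\eta\nu(\sigma)$ whenever $\sigma$ and $\sigma'$ differ by exchanging two consecutive entries. A policy $\mu$ is $\eta$-stable if $\mu(\cdot\mid x,S)$ is $\eta$-stable whenever $\mu(S\mid x)>0$.

**Scope of swap stability.** The definition does not require set-sufficiency. For a set-sufficient policy it bounds the ratios
$$\frac{\mu(i\mid x,U)\,\mu(i'\mid x,U\cup\{i\})}{\mu(i'\mid x,U)\,\mu(i\mid x,U\cup\{i'\})}$$
around the squares of the subset DAG. Every softmax policy is $\eta$-stable for some finite $\eta$. The condition places no restriction on the distribution of the unordered slate.

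**Ordered and unordered weights.** For stable policies, put
$$\rho=\frac{\pi(\sigma\mid x)}{\beta(\sigma\mid x)},\qquad W=\frac{\pi(S\mid x)}{\beta(S\mid x)},\qquad L=\frac{\pi(\sigma\mid x,S)}{\beta(\sigma\mid x,S)},$$
with $L=1$ when $W=0$. Then $\rho=WL$. Define the *ordering gain* $G(x,S)=\mathbb E[L^2\mid x,S]$. The variance-gap identity of Xie et al. can be written as
$$\mathbb E[\rho^2Y^2]=\mathbb E[G\,W^2Y^2]\quad\text{for every bounded }Y=Y(x,S,R).\tag{1}$$
The choice $Y=R$ gives the second moment of ordinary IS. The choice $Y=R-V$ gives the asymptotic variance of self-normalized IS.

**Mallows distributions.** Let $\operatorname{inv}(\sigma)$ count the pairs $s<t$ with $\sigma_s>\sigma_t$, and let $I(\sigma)=\operatorname{inv}(\sigma)-K(K-1)/4$. For real $\theta$, the Mallows distribution on the orderings of $K$ items is
$$m_\theta(\sigma)=\frac{e^{-\theta I(\sigma)}}{Z_K(\theta)},\qquad Z_K(\theta)=\prod_{k=1}^K\frac{\sinh(k\theta/2)}{\sinh(\theta/2)},\qquad Z_K(0)=K!.$$
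It is $|\theta|$-stable. Under the uniform distribution, $I$ has variance
$$v_K=\sum_{k=1}^K\frac{k^2-1}{12}=\frac{K(K-1)(2K+5)}{72}.$$
We write $X\le_{\rm cx}X'$ if $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for every convex $\phi$.

## 3 Method

We first solve an extremal problem on the orderings of one slate. We then transfer the solution to estimators and specialize to fixed-score policies.

### 3.1 Mallows majorization and the extremal likelihood ratio

**Proposition 2 (Mallows majorization).** Every $\eta$-stable distribution $\nu$ on the orderings of $K$ items is majorized by $m_\eta$. That is, for each $n$, any $n$ orderings have total $\nu$-probability at most the total $m_\eta$-probability of the $n$ orderings with the fewest inversions.

The proof, in Appendix A.2, colors the items with two colors. The color patterns form a distributive lattice, on which a correlation inequality controls the first pick. Induction handles the remaining picks.

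For $a,b\ge0$, let $L^*$ have the law of $m_a(\sigma)/m_{-b}(\sigma)$ with $\sigma\sim m_{-b}$. Direct summation gives
$$\Gamma_K(a,b):=\mathbb E[(L^*)^2]=\frac{Z_K(2a+b)\,Z_K(b)}{Z_K(a)^2}.\tag{2}$$
Since $\sinh 3u=(1+2\cosh 2u)\sinh u$, the symmetric case is
$$\Gamma_K(\eta):=\Gamma_K(\eta,\eta)=\prod_{k=2}^K\frac{1+2\cosh k\eta}{1+2\cosh\eta}.\tag{3}$$

**Proposition 3 (Extremal likelihood ratio).** Let $P$ be $a$-stable and $Q$ be $b$-stable on the orderings of the same $K$ items. Let $L=P(\sigma)/Q(\sigma)$ with $\sigma\sim Q$. Then $L\le_{\rm cx}L^*$, and in particular
$$1+\chi^2(P\Vert Q)\le\Gamma_K(a,b).$$
Equality holds in the last bound if and only if $(P,Q)=(m_a,m_{-b})$ after a common relabeling of the items.

The proof is in Appendix A.3. Thus one pair maximizes all $f$-divergences at once. Letting $\eta\to0$ in Proposition 2 also gives an optimal concentration inequality for Kendall's distance.

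**Proposition 4 (Kendall-Lipschitz functions).** Suppose that $f$ changes by at most $1$ when two consecutive entries are exchanged. Under the uniform distribution on orderings, $f-\mathbb Ef\le_{\rm cx}I$. Hence $\operatorname{Var}f\le v_K$ and $\mathbb Ee^{\theta(f-\mathbb Ef)}\le e^{\theta^2v_K/2}$ for all real $\theta$. The constant $v_K$ is optimal in both bounds.

The proof is in Appendix A.4.

### 3.2 The largest variance reduction

**A reverse Rao–Blackwell inequality.** For weights $\omega=(\omega_1,\dots,\omega_N)$, consider
$$\widehat V(\omega)=C+\frac1N\sum_{n=1}^N\omega_nY_n,$$
where $C,Y_1,\dots,Y_N$ are bounded functions of the unordered data $(x_n,S_n,R_n)_{n\le N}$. This form covers ordinary IS. It also covers doubly robust estimation with a reward model fitted to those data.

**Proposition 5 (Exact limit on the gain).** Let $\pi$ be $a$-stable and $\beta$ be $b$-stable.

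1. If $L_1^*,\dots,L_N^*$ are independent copies of $L^*$, independent of the data, then
$$\widehat V\big((W_n)_n\big)\le_{\rm cx}\widehat V\big((\rho_n)_n\big)\le_{\rm cx}\widehat V\big((W_nL_n^*)_n\big).\tag{4}$$
2. Let $\omega$ be a weight computed from $(x,\sigma)$ and independent randomness, with $\mathbb E[\omega R]=V$ for every slate reward. For every bounded $Y=Y(x,S,R)$,
$$\mathbb E[\omega^2Y^2]\ \ge\ \mathbb E[W^2Y^2]\ \ge\ \frac{\mathbb E[\rho^2Y^2]}{\Gamma_K(a,b)}.\tag{5}$$
3. For any slate distributions $\bar\pi\ll\bar\beta$, the policies
$$\pi(\sigma\mid x)=\bar\pi(S\mid x)\,m_a(\sigma),\qquad\beta(\sigma\mid x)=\bar\beta(S\mid x)\,m_{-b}(\sigma)\tag{6}$$
are set-sufficient, and are $a$-stable and $b$-stable respectively. For every reward, they give equality in the second comparison of (4) and of (5).

The proof is in Appendix A.5. The first comparisons in (4) and (5) are ordinary Rao–Blackwellization; the reverse comparisons are the contribution. In (6) we may take $\bar\pi=\bar\beta$, so the full gain occurs even for policies that show identically distributed slates.

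**Size of the gain.** The closed form identifies the relevant scales of $\eta$.

**Proposition 6 (Growth of the extremal factor).** For an absolute constant $C_0$,
$$(a+b)^2v_K-C_0(a+b)^4K^5\ \le\ \log\Gamma_K(a,b)\ \le\ (a+b)^2v_K.\tag{7}$$
For fixed $c>0$ and $K\to\infty$,
$$\Gamma_K(cK^{-3/2})\to e^{c^2/9},\qquad\frac{\log\Gamma_K(c/K)}K\to\Lambda(c):=\int_0^1\log\frac{1+2\cosh cu}{3}\,du.$$
Moreover, $\Gamma_K(\eta_K)\to1$ if and only if $\eta_K=o(K^{-3/2})$.

The proof is in Appendix A.6.

**Gain per query.** For each sample and policy, Forward-DP makes $2^K-1$ queries and trajectory IS makes $K$. Suppose that logs are plentiful, queries are the constraint, and queries are not shared across samples. At a fixed budget, the largest improvement in the asymptotic variance of self-normalized IS is then $K\Gamma_K(\eta)/(2^K-1)$.

Let $c_*$ solve $\Lambda(c_*)=\log2$; numerically, $c_*\approx2.86$. At $\eta=c/K$, the improvement tends to zero for $c<c_*$ and to infinity for $c>c_*$.

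**Cheaper quotients.** One can reduce the cost by cutting the sequence into consecutive blocks of fixed lengths $B_1,\dots,B_r\le B$ and forgetting the order only within blocks. Let $W^{\rm blk}$ be the likelihood ratio of the resulting sequence of sets. For set-sufficient policies, Forward-DP computes it with fewer than $\sum_i2^{B_i}$ queries per policy.

**Proposition 7 (Blockwise Forward-DP).** If both policies are set-sufficient and $\eta$-stable, then
$$\mathbb E[\rho^2Y^2]\le\Big(\prod_i\Gamma_{B_i}(\eta)\Big)\mathbb E[(W^{\rm blk})^2Y^2],\qquad\prod_i\Gamma_{B_i}(\eta)\le\Gamma_K(\eta)^{(B-1)/(K-1)}.$$
The policies (6) with $a=b=\eta$ attain the first inequality.

The proof is in Appendix A.7. On the extremal pair, two equal blocks therefore recover at most the square root of the full gain.

### 3.3 Fixed-score instantiation: the $M^{2/3}$ threshold

A fixed-score Plackett–Luce policy assigns positive scores $w_i$ after seeing the context, and samples in proportion to them without replacement. Writing $w(U)=\sum_{i\in U}w_i$ and $S^c=[M]\setminus S$,
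$$\mu(\sigma\mid x)=\prod_{i\in S}w_i\ \prod_{t=1}^K\frac1{w(S^c)+w(\{\sigma_t,\dots,\sigma_K\})}.\tag{8}$$
Exchanging consecutive entries changes only one denominator. The ordering law on $S$ is therefore stable with parameter
$$\log\frac{w(S^c)+\max_{i\in S}w_i}{w(S^c)+\min_{i\in S}w_i}.\tag{9}$$
Equations (2) and (9) bound the gain on a logged slate in $O(M)$ arithmetic operations, for arbitrary positive scores.

Let $G^{\rm PL}(M,K,\kappa)$ be the supremum of $G(x,S)$ over slates and pairs of fixed-score policies with scores in $[1,\kappa]$. By (1), this is also the supremum of $\mathbb E[\rho^2R^2]/\mathbb E[W^2R^2]$ over those policies and all nonzero rewards.

**Proposition 8 (Fixed-score policies).** Let $\eta=\log\big(1+\frac{\kappa-1}{M-K+1}\big)$. Then
$$\log G^{\rm PL}\le\min\left\{4\eta^2v_K,\ \frac{\eta^2(K+1)^3}{12}\Big(1+\frac{\eta K}4\Big)^2\right\}.$$
For fixed $\kappa>1$, as $K\to\infty$ with $K=o(M)$,
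$$\log G^{\rm PL}=(1+o(1))\,\frac{(\kappa-1)^2K^3}{12M^2}.$$
In this regime, $G^{\rm PL}\to1$ if and only if $K=o(M^{2/3})$.

The proof is in Appendix A.8. The order thus remains asymptotically irrelevant well beyond $K\asymp\sqrt M$, where sampling with and without replacement begin to differ.

## 4 Numerical illustration

Table 1 evaluates (3). The entries are rounded values of the formula, and no simulation is involved.

*Table 1: Largest second-moment gain for $\eta$-stable policies, and the query cost of Forward-DP relative to trajectory IS.*

| $K$ | $\eta=0.01$ | $\eta=0.05$ | $\eta=0.1$ | $\eta=0.25$ | $(2^K-1)/K$ |
|---|---|---|---|---|---|
| 4 | 1.00 | 1.02 | 1.09 | 1.66 | 3.75 |
| 8 | 1.01 | 1.18 | 1.88 | 30.4 | 31.9 |
| 12 | 1.02 | 1.68 | 7.25 | $1.7\times10^4$ | 341 |

Xie et al. report large gains on KuaiRec with a candidate pool of 15 items. For the full catalog of 3,327 items, $K=10$, and fixed scores in $[1,20]$, Proposition 8 limits the second-moment gain to less than $0.5\%$ for every reward. This does not conflict with their experiments. It shows that gains measured on small pools need not carry over to large catalogs.

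## 5 Related work

**Unordered estimators and conditional IS.** Improving a without-replacement estimator by forgetting the order goes back at least to Murthy (1957), and Kool et al. (2020) use the idea for gradient estimation. Rowland et al. (2020) and Liu et al. (2020) study conditioning in off-policy evaluation. The closest work is Xie et al. (2026), from which we take the setting, Forward-DP and identity (1). We add the exact maximum of the gap in that identity under swap stability.

**Concentration on permutations.** The martingale method of Maurey (1979) already gives the order $K^3$ in Proposition 4. Using only the ranges of the increments gives a variance proxy asymptotic to $K^3/12$, whereas $v_K\sim K^3/36$. The optimal constants in such bounds are called the spread constant (Alon et al., 1998) and the subgaussian constant (Bobkov et al., 2006). Proposition 4 identifies both for the adjacent-transposition graph. We are not aware of an earlier statement of Propositions 2–4.

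**Sources of the proof ideas.** The distribution $m_\theta$ is due to Mallows (1957); see Fligner and Verducci (1986) for its stagewise factorization. Projection to two colors is standard in card shuffling (Wilson, 2004; Benjamini et al., 2005). Our lattice comparison is a special case of the inequalities of Fortuin et al. (1971) and Holley (1974). The idea of dominating a class of distribution pairs by one extremal pair follows the optimal composition theorem for differential privacy (Kairouz et al., 2015).

## 6 Conclusion

For swap-stable policies and order-invariant rewards, the largest second-moment gain from unordered weighting is exactly $\Gamma_K(a,b)$. Forward-DP attains it on opposite Mallows orderings, and no weighting that is unbiased for all slate rewards can exceed it. For fixed-score policies with a bounded score range, the gain vanishes below $K\asymp M^{2/3}$.

We leave open the exact extremal factor when the swap bound varies with the position in the slate.

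## A Proofs for Section 3

### A.1 Standard facts and a two-color comparison

We use three standard results.

- **Majorization** (Marshall et al., 2011). Let $u,u'$ be vectors of equal length and equal sum. The $n$ largest entries of $u$ sum to at most the $n$ largest entries of $u'$, for every $n$, if and only if $\sum_i\phi(u_i)\le\sum_i\phi(u_i')$ for every convex $\phi$.
- **Convex order** (Shaked and Shanthikumar, 2007). For nonnegative $X,X'$ with equal means, $X\le_{\rm cx}X'$ if and only if $\mathbb E(X-\lambda)_+\le\mathbb E(X'-\lambda)_+$ for all $\lambda\ge0$. Also $\mathbb EX^2=2\int_0^\infty\mathbb E(X-\lambda)_+\,d\lambda$.
- **FKG** (Fortuin et al., 1971). Let $g$ be a positive distribution on a finite distributive lattice with $g(p\vee p')g(p\wedge p')\ge g(p)g(p')$. Then any two nondecreasing functions have nonnegative covariance under $g$.

Fix $1\le j<K$. Let $\Omega_j$ consist of the position vectors $p=(p_1<\dots<p_j)$ in $[K]$, ordered coordinatewise. It is a distributive lattice under coordinatewise minimum and maximum.

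Write $p\to p'$ if $p'\in\Omega_j$ is obtained by raising one coordinate of $p$ by one. Any $p\le p'$ are joined by such steps: repeatedly raise the last coordinate in which they differ. Put
$$H(p)=\sum_{r=1}^j(p_r-r)-\frac{j(K-j)}2,\qquad g_\theta(p)\propto e^{-\theta H(p)}.$$

If $p$ lists the positions of the items $1,\dots,j$ in an ordering $\sigma$ of $[K]$, then $I(\sigma)$ equals $H(p)$ plus the centered inversion counts within the two groups of items. Hence $g_\theta$ is the law of these positions under $m_\theta$, and
$$\sum_{p\in\Omega_j}e^{-\theta H(p)}=\frac{Z_K(\theta)}{Z_j(\theta)Z_{K-j}(\theta)}.\tag{10}$$

**Lemma 9.** Let $\bar\nu$ be a distribution on $\Omega_j$, let $\theta\in\mathbb R$, and let $D\subseteq\Omega_j$ be downward closed. If $\bar\nu(p')\ge e^{-\theta}\bar\nu(p)$ whenever $p\to p'$, then $\bar\nu(D)\le g_\theta(D)$. If the hypothesis is reversed, so is the conclusion.

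*Proof.* The hypothesis makes $\bar\nu/g_\theta$ nondecreasing, while $\mathbf 1_D$ is nonincreasing. Since $H(p\vee p')+H(p\wedge p')=H(p)+H(p')$, FKG applies to $g_\theta$ and gives
$$\bar\nu(D)=\mathbb E_{g_\theta}\big[(\bar\nu/g_\theta)\mathbf 1_D\big]\le g_\theta(D).$$
In the reversed case both functions are nonincreasing, so their covariance is nonnegative. ∎

### A.2 Proof of Proposition 2

Label the items by $[K]$ and induct on $K$. The case $K=1$ is immediate. Let $c_i=\nu(\sigma_1=i)$ and $d_i=m_\eta(\sigma_1=i)$. Since
$$\operatorname{inv}(\sigma)=(\sigma_1-1)+\operatorname{inv}(\sigma_2,\dots,\sigma_K),$$
we have $d_i\propto e^{-\eta i}$. Under $m_\eta$, given the first item, the remaining items follow the Mallows distribution on $K-1$ items, which we denote by $m'_\eta$.

*The first pick.* Fix any set $A$ of $j$ items, where $1\le j<K$. Let $\bar\nu$ be the law under $\nu$ of the positions occupied by $A$.

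A step $p\to p'$ replaces an occupied position $t$ by the unoccupied position $t+1$. Exchanging the entries at $t$ and $t+1$ is a bijection from the orderings with pattern $p$ to those with pattern $p'$. Stability therefore gives $\bar\nu(p')\ge e^{-\eta}\bar\nu(p)$.

The event $\{p_1=1\}$ is downward closed, so Lemma 9 yields
$$\sum_{i\in A}c_i=\bar\nu(p_1=1)\le g_\eta(p_1=1)=d_1+\dots+d_j.$$
As $A$ was arbitrary, $d$ majorizes $c$.

*The remaining picks.* Given $\sigma_1=i$, the law $\nu_i$ of the remaining ordering $\tau$ is $\eta$-stable. Let $\phi$ be convex, and define the convex function $\Phi(u)=\sum_\tau\phi(u\,m'_\eta(\tau))$. Then
$$\sum_\sigma\phi(\nu(\sigma))=\sum_i\sum_\tau\phi(c_i\nu_i(\tau))\le\sum_i\Phi(c_i)\le\sum_i\Phi(d_i)=\sum_\sigma\phi(m_\eta(\sigma)).$$
The first inequality is the induction hypothesis applied to $u\mapsto\phi(c_iu)$. The second holds because $d$ majorizes $c$. ∎

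### A.3 Proof of Proposition 3

Let $E_n$ consist of $n$ orderings with the fewest inversions, breaking ties arbitrarily. It carries the $n$ largest masses of $m_a$ and the $n$ smallest masses of $m_{-b}$. Reversing orderings shows that $m_{-b}$ is a rearrangement of $m_b$.

Let $E$ be any set of $n$ orderings. Apply Proposition 2 to $P$ on $E$, and to $Q$ on the complement of $E$. This gives
$$P(E)\le m_a(E_n),\qquad Q(E)\ge m_{-b}(E_n).$$
For $\lambda\ge0$, it follows that
$$\mathbb E(L-\lambda)_+=\max_E\{P(E)-\lambda Q(E)\}\le\max_n\{m_a(E_n)-\lambda m_{-b}(E_n)\}\le\mathbb E(L^*-\lambda)_+.$$
Both variables have mean one, so $L\le_{\rm cx}L^*$.

For the equality case, the Mallows pair attains the bound by (2). If $a=b=0$, both distributions are uniform and there is nothing more to prove.

Suppose that $a+b>0$ and $\mathbb EL^2=\mathbb E(L^*)^2$. The two continuous functions of $\lambda$ above are ordered and have equal integrals, so they coincide. Thus $L$ and $L^*$ have the same law, and
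$$\max L/\min L=e^{(a+b)\binom K2}.$$

Let $\sigma^+$ and $\sigma^-$ attain the maximum and the minimum. Let $\delta$ denote Kendall's distance, the least number of consecutive exchanges between two orderings. Stability forces $\delta(\sigma^+,\sigma^-)=\binom K2$, so $\sigma^-$ is the reverse of $\sigma^+$. It also forces
$$P(\sigma^+)/P(\sigma^-)=e^{a\binom K2},\qquad Q(\sigma^-)/Q(\sigma^+)=e^{b\binom K2}.$$
Every $\sigma$ satisfies $\delta(\sigma^+,\sigma)+\delta(\sigma,\sigma^-)=\binom K2$. The stability bounds along a shortest path through $\sigma$ must therefore all be tight. Hence $P(\sigma)\propto e^{-a\delta(\sigma^+,\sigma)}$ and $Q(\sigma)\propto e^{b\delta(\sigma^+,\sigma)}$. Relabel the items so that $\sigma^+$ is increasing. ∎

### A.4 Proof of Proposition 4

For $\epsilon\ge0$, the distribution $\nu_\epsilon\propto e^{\epsilon f}$ is $\epsilon$-stable. If $|E|=n$, then $\nu_\epsilon(E)\le m_\epsilon(E_n)$, with equality at $\epsilon=0$. Taking right derivatives at zero gives
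$$\sum_{\sigma\in E}(f(\sigma)-\mathbb Ef)\le\sum_{\sigma\in E_n}(-I(\sigma)).$$
Thus $-I$, which is a rearrangement of $I$, majorizes $f-\mathbb Ef$. This proves the convex ordering and the variance bound.

It also gives $\mathbb Ee^{\theta(f-\mathbb Ef)}\le Z_K(\theta)/K!$. The function $\log Z_K$ is even, and its second derivative is at most $v_K$ by (11) below. This proves the exponential bound. Taking $f=I$, with $\theta\to0$ in the exponential bound, shows optimality. ∎

### A.5 Proof of Proposition 5

*Part 1.* Condition on the unordered data. Then $C$, $Y_n$ and $W_n$ are fixed, and the orderings are independent with laws $\beta(\cdot\mid x_n,S_n)$. Jensen's inequality and Proposition 3 give $1\le_{\rm cx}L_n\le_{\rm cx}L_n^*$. A convex function of $C+N^{-1}\sum_nW_nY_nL_n$ is convex in each $L_n$. Replace the $L_n$ one at a time, and then average over the conditioning.

*Part 2.* Unbiasedness for the indicator reward of each pair $(x,S)$ gives $\mathbb E[\omega\mid x,S]=W$. Given $(x,S)$, the weight is independent of $R$, so Jensen's inequality gives the first bound. The second follows from (1) and Proposition 3.

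*Part 3.* The conditional ordering laws in (6) are $m_a$ and $m_{-b}$. This gives stability. It also shows that $L$ has the law of $L^*$ on every slate with $W>0$, which gives both equalities.

For set-sufficiency, write
$$\operatorname{inv}(\sigma)=\sum_t\#\{i\in\{\sigma_1,\dots,\sigma_{t-1}\}:i>\sigma_t\}.$$
After any prefix, the probability in (6) splits into a factor depending on the prefix and a factor depending only on the context, the picked set and the suffix. The first factor cancels on conditioning, so the law of the suffix depends on the prefix only through the picked set. At unreachable picked sets, define the next item to be uniform. ∎

### A.6 Proof of Proposition 6

Let $e(u)=\frac13-u^{-2}+\sinh^{-2}u$, with $e(0)=0$. This function is even and bounded, and is $O(u^2)$ near zero. For $u>0$,
$$e'(u)=\frac2{u^3}-\frac{2\cosh u}{\sinh^3u}\ge0.$$
This is Lazarević's inequality $\sinh^3u\ge u^3\cosh u$, which follows by comparing Taylor coefficients in $\sinh^3u=(\sinh3u-3\sinh u)/4$. Hence $e$ is nondecreasing in $|u|$, and $0\le e(u)\le C_1u^2$ for an absolute constant $C_1$.

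With $\psi=\log Z_K$, differentiation gives
$$\psi''(\theta)=v_K-\frac14\sum_{k=1}^K\big[k^2e(k\theta/2)-e(\theta/2)\big].$$
Each bracket lies between $0$ and $C_1k^4\theta^2/4$, so
$$v_K-C_1K^5\theta^2\le\psi''(\theta)\le v_K.\tag{11}$$

Put $s=a+b$. Since $\psi$ is even, (2) gives
$$\log\Gamma_K(a,b)=\psi(a+s)-2\psi(a)+\psi(a-s)=s^2\psi''(\theta)$$
for some $|\theta|\le2s$. This proves (7). The first limit follows because $v_K\sim K^3/36$, and the second is the limit of the Riemann sum obtained from (3).

Finally, $\Gamma_K(\eta)$ is nondecreasing in $\eta$, since by Proposition 3 it is a maximum over a class that grows with $\eta$. If $\eta_K\ge cK^{-3/2}$ along a subsequence, the first limit rules out convergence to one. If $\eta_K=o(K^{-3/2})$, then (7) gives convergence to one. ∎

### A.7 Proof of Proposition 7

Condition on $x$ and the unordered blocks, and assume $W^{\rm blk}>0$; otherwise $\rho=0$ as well. By set-sufficiency, the orders within different blocks are independent under each policy. Each of these orders is $\eta$-stable. The ratio $\rho/W^{\rm blk}$ is the product of their likelihood ratios, so Proposition 3 bounds its conditional second moment by $\prod_i\Gamma_{B_i}(\eta)$.

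Inversions between different blocks are fixed by the conditioning. Under (6), the orders within blocks therefore have laws $m_\eta$ and $m_{-\eta}$, and equality holds.

For the second inequality, let $\gamma_k$ be the logarithm of the $k$th factor of (3). It is convex in $k$, with $\gamma_1=0$, so $\gamma_k/(k-1)$ is nondecreasing for $k\ge2$. Its weighted running average $\log\Gamma_n(\eta)/\binom n2$ is therefore nondecreasing for $n\ge2$. Thus
$$\sum_i\log\Gamma_{B_i}(\eta)\le\frac{\sum_i\binom{B_i}2}{\binom K2}\log\Gamma_K(\eta)\le\frac{B-1}{K-1}\log\Gamma_K(\eta).\qquad∎$$

### A.8 Proof of Proposition 8

*Upper bounds.* Exchanging two entries that are $d$ positions apart changes at most $d$ denominators in (8), each by a factor of at most $e^\eta$. In particular, both policies are $\eta$-stable, and (7) gives the first bound.

For the second bound, condition on $S$ and on a prefix that leaves $k\ge2$ items of $S$. Let $c_\mu(i)$ be the conditional probability under $\mu$ that $i$ comes next. Fix distinct remaining items $i,i'$. Given that $i'$ comes next, let $r(d)$ be the probability that $i$ appears $d$ positions after it, for $1\le d\le k-1$. Exchanging $i$ and $i'$ gives
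$$\frac{c_\mu(i)}{c_\mu(i')}\le\sum_dr(d)e^{\eta d}.$$

Exchanging $i$ with its successor gives $r(d+1)\le e^\eta r(d)$, so $r(d)e^{-\eta d}$ is nonincreasing. Apply FKG on the chain $\{1,\dots,k-1\}$ with weights proportional to $e^{\eta d}$. Together with $\cosh u\le e^{u^2/2}$, this gives
$$\sum_dr(d)e^{\eta d}\le\frac{\sum_de^{2\eta d}}{\sum_de^{\eta d}}=e^{\eta k/2}\,\frac{\cosh((k-1)\eta/2)}{\cosh(\eta/2)}\le e^{\eta k/2+\eta^2k^2/8}.$$

This holds for both policies. The one-step ratio $\ell=c_\pi/c_\beta$ therefore lies in an interval $[u,ue^{\Delta_k}]$, where $\Delta_k=\eta k(1+\eta k/4)$. It has mean one under $c_\beta$. Taking expectations in $(\ell-u)(ue^{\Delta_k}-\ell)\ge0$ yields
$$\mathbb E\ell^2\le u(1+e^{\Delta_k})-u^2e^{\Delta_k}\le\cosh^2(\Delta_k/2)\le e^{\Delta_k^2/4}.$$

The ratio $L$ is the product of the one-step ratios. Taking conditional expectations from the last pick backward gives $\log G\le\frac14\sum_{k=2}^K\Delta_k^2$. The second bound follows from $\sum_{k\le K}k^2\le(K+1)^3/3$. When $K=o(M)$, we have $\eta\sim(\kappa-1)/M$ and $\eta K\to0$, which gives the asymptotic upper bound.

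*Lower bound.* Fix a slate $S$ and a subset $A\subset S$ of size $j=\lfloor K/2\rfloor$. Let $\pi$ give score $\kappa$ to the items of $A$, and let $\beta$ give score $\kappa$ to the items of $S\setminus A$. All other scores are $1$. Both total scores are at most $T=M+(\kappa-1)K$. Put $\theta=\log(1+(\kappa-1)/T)$.

Let $\bar P$ and $\bar Q$ be the laws of the positions of $A$ given $S$, under $\pi$ and $\beta$. By (8), moving an item of $A$ one place later, past an item outside $A$, multiplies the $\pi$-probability by at most $e^{-\theta}$. It multiplies the $\beta$-probability by at least $e^\theta$. Lemma 9 gives
$$\bar P(D)\ge g_\theta(D),\qquad\bar Q(D)\le g_{-\theta}(D)$$
for every downward closed $D$.

For $\lambda\ge0$, the set $D_\lambda=\{g_\theta>\lambda g_{-\theta}\}$ is downward closed. Hence
$$\mathbb E[(L-\lambda)_+\mid S]\ge\bar P(D_\lambda)-\lambda\bar Q(D_\lambda)\ge\sum_p\big(g_\theta(p)-\lambda g_{-\theta}(p)\big)_+.$$
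Integrating over $\lambda$ and using (10),
$$G\ge\sum_p\frac{g_\theta(p)^2}{g_{-\theta}(p)}=\frac{\Gamma_K(\theta)}{\Gamma_j(\theta)\,\Gamma_{K-j}(\theta)}.$$

Since $v_K-v_j-v_{K-j}=j(K-j)(K+1)/12$, inequality (7) gives
$$\log G\ge\frac{\theta^2j(K-j)(K+1)}3-16C_0\theta^4K^5.$$
Here $\theta\sim(\kappa-1)/M$ and $K\theta\to0$. The right-hand side is therefore asymptotic to $(\kappa-1)^2K^3/(12M^2)$. ∎

## B Limitations and scope

**Uniform stability.** One very asymmetric square can make $\eta$ large. The bound is exact over the class of stable policies, but it can be loose for a particular pair. Proposition 3 can be applied with separate parameters on each slate. We have not measured these parameters for trained recommenders.

**Second moments and variances.** Inequality (5) compares second moments for ordinary IS and asymptotic variances for self-normalized IS. For the variance of ordinary IS, the corresponding sharp statement is
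$$\operatorname{Var}(\rho R)\le\Gamma_K(a,b)\operatorname{Var}(WR)+(\Gamma_K(a,b)-1)V^2.$$

**Estimator class.** The lower bound in (5) concerns weights that are unbiased for every slate reward. It does not limit methods that accept bias or exploit additional structure in the reward.
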